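# The Price of Publishing Every Confidence Interval in Differentially Private High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long confidence intervals must be when a sparse regression is published once under differential privacy and each reader then chooses a coefficient or contrast. Consider $n$ records, $p$ covariates, sparsity $s=o(\sqrt n/\log p)$, and a concentrated privacy budget $\rho\ge s\log_2^3(np)/n$. Put $N=p/(n\rho)$. Marginal intervals of root-$n$ length can be released for all coefficients if and only if $N=O(1)$. When $N\to\infty$, the minimax half-length is $(1+o(1))\sqrt{2\log N/n}$, even for $s=1$. Privacy thus imposes a multiplicity correction on intervals that claim no simultaneous coverage.

For unit contrasts of $k\le s$ coefficients, we prove the lower bound $\sqrt{\{1+k\log(1+N/k)\}/n}$, up to a constant, although any contrast announced in advance can be estimated at the root-$n$ rate. A single release attains this bound for all $k\le\min(s,1+N)$, with unknown sparsity and no sparsity assumption on the precision matrix. Under stronger sparsity conditions, a polynomial-time release attains it for all $k\le s$. As a consequence, private synthetic data can imitate only $O(n/(s\log p))$ records when $p$ is large.

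## 1. Introduction

Agencies that hold confidential records usually publish once. They issue a regression table, a file of summary statistics or a synthetic dataset, and researchers bring their own questions later. Differential privacy (Dwork et al., 2006) must cover the entire publication, while each researcher needs valid inference for only one question.

This work is motivated by Cai, Li, Xia and Zhang (2026), who construct a private debiased confidence interval for one coefficient in the sparse linear model

$$y_i=x_i^\top\beta+e_i,\qquad \beta\in\mathbb R^p,\quad i=1,\dots,n.$$

That interval uses the whole privacy budget. At the start of their Section 5, they observe that dividing the budget among $p$ coefficients destroys the procedure, and they turn to variable selection instead. This leaves open what a private table of all $p$ intervals can achieve. More generally, how accurately can one publication support a contrast $a^\top\beta$ that the publisher did not anticipate?

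Without privacy, the debiased Lasso gives a root-$n$ interval for every coefficient when $s\log p=o(\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Cai and Guo (2017) give the minimax theory.

With privacy, Cai, Wang and Zhang (2021) study optimal estimation, Gu and Cai (2026) support recovery, and Hung (2026) signal detection. Asi, Duchi and Talwar (2025) treat a single parameter specified in advance. Zhang, Nakada and Zhang (2024) construct coordinatewise and simultaneous intervals for federated data. The known privacy cost of sparse estimation is of order $s/(n\varepsilon)$ up to logarithms, which is negligible for small $s$ and fixed $\varepsilon$. We show that publishing marginal intervals has a large cost in this same regime. To our knowledge, no such bound was known.

Our contributions are as follows.

1. We prove that every private release needs half-length at least of order
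$$\psi_k=\sqrt{\frac{1+k\log(1+N/k)}{n}},\qquad N=\frac{p}{n\rho},$$
for unit contrasts of $k\le s$ coefficients. When $N\to\infty$ and $\log k=o(\log N)$, we obtain the exact minimax value $(1+o(1))\sqrt{2k\log N/n}$. The lower bounds also hold under $(\varepsilon,\delta)$-privacy for every $\delta=o(1/n)$.

2. We construct one release that attains these bounds for all $k\le\min(s,1+N)$. It uses a debiased estimator formed from the difference of two BIC values. This estimator needs no pilot fit, no knowledge of $s$, and no estimate of the precision matrix.

3. For sparse precision matrices and smaller $s$, we give a polynomial-time release with the same exact constant. It attains $\psi_k$ for all $k\le s$.

*Notation:* We write $\mathbf 1_S$ for the indicator vector of $S$ and $\mathbf 1_j$ for the $j$th unit vector. For $v\in\mathbb R^p$, let $v_1^*\ge v_2^*\ge\cdots$ be its ordered absolute entries, padded with zeros. Set $\|v\|_{(m)}^2=\sum_{j\le m}v_j^{*2}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Coordinatewise soft thresholding at level $t$ is $\operatorname{soft}(v,t)$. We put $\Lambda=\log_2(np)$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. The level $\alpha$ and a tolerance $\eta$ are fixed in $(0,1/4]$. Constants $c,C$ may depend on $\alpha$, $\eta$ and the eigenvalue bound $L$ below. Limits are taken as $n\to\infty$, and accuracy statements hold for all sufficiently large $n$.

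## 2. Preliminaries

Let $D=\{(x_i,y_i)\}_{i=1}^n$. Two datasets are neighbors if they differ in one record.

**Definition 1 (Privacy).** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in A)\le \mathrm e^\varepsilon\mathbb P(M(D')\in A)+\delta$ for all neighbors and all events $A$. It is $\rho$-zCDP if, for all neighbors and all $q>1$, the Rényi divergence of order $q$ between the two output laws is at most $\rho q$.

We use the following facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,\Delta^2I/(2\rho))$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\rho$-zCDP.
- The parameters $\rho$ add under composition and are preserved by post-processing.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Our privacy guarantees hold for all datasets. The model is used only for accuracy.

**Condition 1.** The records are i.i.d., with $x_i\sim\mathcal N(0,\Sigma)$ independent of $e_i\sim\mathcal N(0,\sigma^2)$. The unknown parameter belongs to
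$$\Theta(s)=\{(\beta,\Sigma,\sigma):\|\beta\|_0\le s,\ \|\beta\|_2\le1,\ I\preceq\Sigma\preceq LI,\ \sigma\le1\}.$$

Write $\Omega=\Sigma^{-1}$, with columns $w_j$. The normalization makes the largest value of $\sigma^2\Omega_{jj}$ equal to one. Let $\Theta_1(s)$ be the subclass in which every $w_j$ is $s$-sparse. Let $\Theta_0(s)$ be the subclass with $\Sigma=I$ and $\sigma=1$.

**Condition 2.** $\rho\le1$, $1\le s\le p/2$, $s\log p=o(\sqrt n)$, and $s\Lambda^3\le n\rho$.

The third requirement is the usual one for debiasing. The fourth places us in the regime where privacy does not change the rate of $\ell_2$ estimation. Conditions 1 and 2 are assumed throughout.

**Definition 2 (Valid release).** Let $\mathcal A_k=\{a:\|a\|_2=1,\ \|a\|_0\le k\}$. A release consists of an output $W=M(D)$ and a rule assigning an interval $\mathcal I(a,W)$ to each $a\in\mathcal A_k$. It is valid over $\Theta$ if
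$$\mathbb P\{a^\top\beta\in \mathcal I(a,W)\}\ge1-\alpha$$
for every parameter in $\Theta$ and every $a\in\mathcal A_k$. The minimax half-length $r_k(\Theta)$ is the infimum of all $r$ such that some valid $\rho$-zCDP release has all half-lengths at most $r$.

Coverage is required for each contrast separately. The case $k=1$ is an ordinary regression table.

## 3. Differentially Private Release of All Debiased Estimators

Adding noise directly to $p$ estimates costs a factor $\sqrt p$ in sensitivity. We reduce this factor by shrinking first. Define
$$t_m(v)=\frac1m\sum_{j=m+1}^{2m}v_j^*,\qquad S_m(v)=\operatorname{soft}(v,t_m(v)).$$
Related subtraction steps control the sensitivity of private heavy-hitter sketches (Lebeda and Tětek, 2023).

**Lemma 1.** For all $v,v'$, we have $\|S_m(v)-v\|_\infty\le v^*_{m+1}$ and $\|S_m(v)-S_m(v')\|_2\le8\|v-v'\|_{(m)}$.

Let $m_l=\lceil2^{-l}p\rceil$, and let $l(k)$ be the least integer $l\ge0$ with
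$$(l+2)^32^{-l}N\le8k.$$
Define the norm
$$\|v\|_\star=\max_{0\le l\le l(1)}\frac{\|v\|_{(m_l)}}{\sqrt{m_l\log(\mathrm ep/m_l)}}\le\|v\|_\infty.$$
Call a statistic $T(D)\in\mathbb R^p$ *$\Gamma$-stable* if $\|T(D)-T(D')\|_\star\le\Gamma/n$ for all neighbors.

**Algorithm 1 (Multiscale release).** The input is a $\Gamma$-stable statistic $T$.

1. For $l=0,\dots,l(1)$, set $\tau_l^2=64\Gamma^2(l+2)^32^{-l}N/n$.
2. Publish $W_l=S_{m_l}(T)+Z_l$, with independent $Z_l\sim\mathcal N(0,\tau_l^2I_p)$.
3. A reader with a contrast $a\in\mathcal A_k$ centers the interval at $a^\top W_{l(k)}$.

**Lemma 2.** Algorithm 1 is $\rho$-zCDP.

We next need a stable debiased estimator. The optimal value of a bounded information criterion has low sensitivity even when its minimizer does not. Private model selection also exploits the low sensitivity of criterion values (Lei et al., 2018; Cai et al., 2026). We read each coefficient directly from two such values.

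Let $\phi(t)=R^2\{1-\cos(t/R)\}$, a bounded approximation to $t^2/2$, and let $\lambda=c_B\log(p)/n$. The *tilted BIC estimator* is
$$T_j=\frac{V_j^+-V_j^-}{2},\qquad V_j^\pm=\min_{\|u\|_2\le3}\Big\{\frac1n\sum_{i=1}^n\phi(y_i-x_i^\top u)\pm u_j+\lambda\|u\|_0\Big\}.\tag{1}$$
For the population squared loss without a penalty, the two values are $\pm\beta_j+(\sigma^2-\Omega_{jj})/2$, so the nuisance term cancels. In the sample, the corresponding cancellation comes from the symmetry of the noise.

Call $T$ *$(\nu,\omega)$-debiased* if there are a random vector $\xi$ and an event $E$ with $\mathbb P(E)\ge1-\alpha/4$ such that, for all $j$ and $t>0$,
$$\|T-\beta-\xi\|_\infty\le\frac{\omega}{\sqrt n}\ \text{ on }E,\qquad \mathbb P(E,\ |\xi_j|>t)\le2\exp\Big(-\frac{nt^2}{2\nu}\Big).\tag{2}$$

**Lemma 3.** The estimator (1) is $2R^2$-stable. For suitable constants $R$ and $c_B$, it is $((1+\eta)^4,\ c_Bs\log(p)/\sqrt n)$-debiased at every parameter in $\Theta(s)$.

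**Theorem 1.** Apply Algorithm 1 to (1). For every $k\le s$, the intervals $a^\top W_{l(k)}\pm r$ are valid over $\Theta(s)$ with
$$r=C\sqrt{k\log(\mathrm e+N/k)/n}.$$
If $N/k\to\infty$, they are valid with $r=(1+5\eta)\sqrt{2k\log(N/k)/n}$.

The published vectors depend on neither $s$ nor $k$.

For comparison, suppose a unit contrast $a$ is announced in advance. The proof of Lemma 3 is unchanged if the tilt $u_j$ is replaced by $a^\top u$. Adding Gaussian noise of variance $2R^4/(n^2\rho)$ then gives half-length $O(n^{-1/2})$. Section 5 shows that the larger length in Theorem 1 is necessary when $a$ is not announced.

## 4. Differentially Private Release in Polynomial Time

Computing (1) requires a search over models. For an efficient alternative, we assume a sparse precision matrix, as Cai et al. (2026) do, and a smaller sparsity level.

**Condition 3.** $s\Lambda^2\le n^{1/4}$ and $s\Lambda^5\le\min(p,n\rho)$.

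We use a variant of the noisy iterative thresholding of Cai, Wang and Zhang (2021).

**Lemma 4.** Assume Condition 3 and a parameter in $\Theta_1(s)$. Let $\theta$ be $\beta$ or one of the $w_j$. Given $s$ and $n'\ge c\sqrt n$ records, a polynomial-time algorithm returns $\hat\theta$ with $\|\hat\theta\|_2\le1$ and
$$\|\hat\theta-\theta\|_2\le C\Lambda\sqrt{s/n'}$$
with probability at least $1-(np)^{-2}$. If $n'\ge cn$, the algorithm can be made $\rho$-zCDP.

The obstacle identified by Cai et al. (2026) is the cost of privatizing all $p$ columns of $\Omega$. We never publish these columns. We stabilize their effect by averaging over blocks, following the subsample-and-aggregate idea of Nissim, Raskhodnikova and Smith (2007).

**Algorithm 2 (Efficient release).** Set $R=\eta^{-1/2}$ and $B=\lceil\sqrt n\rceil$. Let $A$ be a sufficiently large constant.

1. Split the records into $D_0,D_1,D_2$, with $|D_0|=|D_1|=\lfloor\eta n\rfloor$. Write $n_2=|D_2|$ and $\mathbb E_2$ for the average over $D_2$.
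2. Compute a $\rho$-zCDP estimate $\hat\beta$ from $D_0$ by Lemma 4.
3. Divide $D_1$ into $B$ nearly equal blocks. On each block $b$, compute non-private estimates $\hat w_{bj}$ of all $w_j$ by Lemma 4.
4. With $g_{bj}=x^\top\hat w_{bj}/R$ and $g=(y-x^\top\hat\beta)/R$, set
$$U_{bj}=\frac{R^2\,\mathbb E_2[\sin g_{bj}\sin g]}{\max\{\mathbb E_2[\cos g_{bj}\cos g],\,1/2\}}.$$
5. Apply Algorithm 1, with $\Gamma=\max(2A,48R^2)$, to
$$T=\hat\beta+\frac1B\sum_{b=1}^BU_b\min\Big\{1,\frac{A}{\sqrt n\|U_b\|_\star}\Big\}.$$

**Theorem 2.** Algorithm 2 is $\rho$-zCDP and runs in polynomial time. Under Condition 3, for every $k\le s$, its intervals are valid over $\Theta_1(s)$ with half-length
$$r=C\big(\psi_k+\sqrt k\,s\Lambda^2n^{-3/4}\big).$$
If $N/k\to\infty$, they are valid with $r=(1+5\eta)\sqrt{2k\log(N/k)/n}$.

## 5. Minimax Length of Differentially Private Intervals

The lower bounds hold even when the covariance and noise level are known.

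**Theorem 3.** Let $k\le s$, and consider any $\rho$-zCDP release for $\mathcal A_k$ that is valid over $\Theta_0(k)$.

(a) If all its half-lengths are at most $r$, then $r\ge c\psi_k$.

(b) Suppose $N\to\infty$ and $\log k=o(\log N)$. Let $S$ be a uniformly random set of $k$ coordinates. At $\beta=0$, the interval for $a=\mathbf 1_S/\sqrt k$ contains both points
$$\pm\sqrt{2(1-3\eta)k\log N/n}$$
with probability at least $1-2\alpha-o(1)$.

Both conclusions also hold for $(\varepsilon,\delta)$-DP releases with $\delta=o(1/n)$, on setting $\rho=\varepsilon^2$ in Condition 2 and in $N$.

Part (b) allows intervals of random length, and shows that they must be long even when there is no signal.

The proof starts from the fact that a private output carries $O(n\rho)$ information about independent records (McGregor et al., 2010; Bun and Steinke, 2016). We divide this information among the columns, as in lower bounds for communication-limited estimation (Shamir, 2014; Braverman et al., 2016). A typical column then receives information $O(1/N)$.

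Two further steps give the correct dependence on $k$. A small common component in the priors converts this information into a Hellinger bound that is linear in $1/N$. Enflo's (1969) inequality then combines $k$ coordinates at cost $k$, where the triangle inequality would cost $k^2$. Jayram (2009) uses related Hilbert-space properties of Hellinger distance.

**Corollary 1 (Minimax half-length).**

(i) If $k\le\min(s,1+N)$, then $r_k(\Theta(s))\asymp\psi_k$.

(ii) If $k\le s$, $N\to\infty$ and $\log k=o(\log N)$, then $r_k(\Theta(s))=(1+o(1))\sqrt{2k\log N/n}$.

(iii) If Condition 3 holds and $s^{3/2}\Lambda^2\le n^{1/4}$, then $r_k(\Theta_1(s))\asymp\psi_k$ for all $k\le s$.

(iv) If $p\ge(sn\rho)^{1+c}$ for a fixed $c>0$, then $r_k(\Theta(s))\asymp\sqrt{s\log p/n}$ for all $k\ge s$.

The rate $\psi_k$ has three regimes.

| Dimension | Order of $\psi_k$ |
|---|---|
| $p\le n\rho$ | $n^{-1/2}$ |
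| $n\rho\le p\le kn\rho$ | $\sqrt p/(n\sqrt\rho)$ |
| $p\ge kn\rho$ | $\sqrt{k\log\{\mathrm ep/(kn\rho)\}/n}$ |

If $\log p/\log n\to\infty$, part (ii) says that private marginal intervals are as long, to first order, as non-private Bonferroni intervals. In part (iv), the rate is that of the $\ell_2$ error of a sparse estimator, which covers all contrasts simultaneously. Debiasing then gives no improvement in rate.

**Corollary 2 (Synthetic data).** Suppose a $\rho$-zCDP algorithm outputs $n'$ records. Suppose that, at every parameter in $\Theta_0(s)$, their joint law is within total variation $1/8$ of $n'$ fresh records. Then
$$n'\le\frac{Cn}{1+s\log(1+N/s)}.$$
If $p\ge(sn\rho)^{1+c}$, the largest possible $n'$ is of order $n/(s\log p)$.

## 6. Discussion

A single private publication can supply valid intervals for every coefficient of a high-dimensional regression. Its length penalty is $\sqrt{\log(\mathrm e+p/(n\rho))}$ in order, and this cannot be improved. For unanticipated contrasts, the penalty can be polynomial in $n$ even at a constant privacy budget.

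Several questions remain open. The exact constant is unknown when $\log k$ is comparable to $\log N$. For $k>1+N$, our matching upper bound requires the stronger assumptions of Corollary 1(iii). The polynomial-time procedure does not reach the full sparsity range of Theorem 1. Finally, we assume Gaussian data and calibrate the intervals to the largest variance in the class. Studentized versions would be useful in practice.

## Appendix A. Proofs

### A.1 Proofs for Algorithm 1

**Proof of Lemma 1.** The first claim follows from $t_m(v)\le v^*_{m+1}$.

For the second, put $d=\|v-v'\|_{(m)}$. The sum of the $m$ largest absolute entries is a norm, as is the sum of the $2m$ largest. Their difference is $mt_m$, so $|t_m(v)-t_m(v')|\le3d/\sqrt m$.

Since $t_m(v)\ge v_{2m}^*$, the two shrunken vectors are supported on a common set of at most $4m$ coordinates. On that set, $v-v'$ has $\ell_2$ norm at most $2d$. Soft thresholding is 1-Lipschitz in each argument, so the distance is at most $2d+\sqrt{4m}\cdot3d/\sqrt m=8d$. ∎

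We record some properties of $l(k)$. At $l=\lfloor\log_2p\rfloor$, Condition 2 gives $(l+2)^32^{-l}N\le 2(3/2)^3\Lambda^3/(n\rho)<8$. Hence $l(k)\le l(1)\le\log_2p$. Also, $l(k)=0$ exactly when $N\le k$.

If $l=l(k)\ge1$, minimality gives
$$2^l<\frac{(l+1)^3N}{4k},\qquad\text{and hence}\qquad m_l\ge\frac{4n\rho}{\Lambda^3}\ge4s.\tag{3}$$
Thus $l\le C\log(1+N/k)$, and $l\log2\le(1+o(1))\log(N/k)$ when $N/k\to\infty$. In all cases,
$$\tau_{l(k)}^2\le512\Gamma^2\min(k,N)/n.\tag{4}$$

**Proof of Lemma 2.** We have $m_l\le2^{1-l}p$ and $\log(\mathrm ep/m_l)\le l+1$. By Lemma 1, the squared sensitivity of $S_{m_l}(T)$ is at most $128\Gamma^22^{-l}p(l+1)/n^2$. Level $l$ therefore uses budget at most $\rho/\{(l+1)(l+2)\}$. These budgets sum to at most $\rho$. ∎

**Lemma 5.** Suppose (2) holds, $a\in\mathcal A_k$, and $\mathbb E[(a^\top\xi)^21_E]\le V/n$. With $l=l(k)$, with probability at least $1-\alpha$,
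$$\sqrt n\,|a^\top(W_l-\beta)|\le1_{\{l\ge1\}}\sqrt{2\nu k\{l\log2+\log(16/\alpha)\}}+2\omega\sqrt k+C\sqrt V+C\Gamma\sqrt{\min(k,N)}.$$

*Proof.* Write
$$W_l-\beta=(S_{m_l}(T)-T)+(T-\beta-\xi)+\xi+Z_l.$$
The first term vanishes if $l=0$. Otherwise, put $t^2=2\nu\{l\log2+\log(16/\alpha)\}/n$. By Markov's inequality, the probability that $E$ holds and more than $m_l/2$ coordinates have $|\xi_j|>t$ is at most
$$(4p/m_l)\exp(-nt^2/(2\nu))\le\alpha/4.$$
On the rest of $E$, (3) shows that at most $s+m_l/2\le m_l$ entries of $T$ exceed $t+\omega/\sqrt n$ in absolute value. Lemma 1 then gives $\|S_{m_l}(T)-T\|_\infty\le t+\omega/\sqrt n$.

Use $\|a\|_1\le\sqrt k$ for the first two terms. For the last two, use (4) and Chebyshev's inequality, each at level $\alpha/4$. ∎

### A.2 Proofs for the tilted BIC estimator

**Proof of Lemma 3.** The function $\phi$ is even and satisfies
$$0\le\phi\le2R^2,\qquad|\phi'|\le R,\qquad|\phi''|\le1,\qquad|\phi(t)-t^2/2|\le t^4/(24R^2).$$
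Replacing a record changes the objective in (1) by at most $2R^2/n$ at every $u$. This proves stability.

*Step 1: a good event.* Let $X$ be the design matrix and $e$ the noise vector. Put $\zeta=\eta^2/8$, $K=(2R^2+6)/\lambda$, and $\mathcal K=\{v:\|v\|_0\le K,\ \|v\|_2\le4\}$. For large $n$, $\lambda s\le\zeta$. Let $E$ be the event that, for all $v\in\mathcal K$,
$$\Big|\frac1n\sum_i\phi(e_i-x_i^\top v)-\frac{\sigma^2+\|v\|_\Sigma^2}{2}\Big|\le\zeta,\qquad\|Xv\|_2\le(1+\eta)\sqrt n\|v\|_\Sigma.\tag{5}$$

The mean of the average in (5) differs from the quadratic by at most $(1+16L)^2/(8R^2)$. Choose $R$ to make this at most $\zeta/2$. On $\mathcal K$ we have $\|v\|_1\le4\sqrt K$. Symmetrization and contraction therefore bound the expected supremum of the centered average by
$$CR^2/\sqrt n+CR\sqrt{LK\log p/n}.$$
Since $K\log p/n=(2R^2+6)/c_B$, a large $c_B$ makes this arbitrarily small.

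On each support of size at most $K$, the Gaussian matrix bound gives $\|Xv\|_2\le(\sqrt n+\sqrt K+t)\|v\|_\Sigma$ except with probability $\mathrm e^{-t^2/2}$. Take $t=\eta\sqrt n/2$ and a union bound over the at most $p^K$ maximal supports. Together with Markov's inequality, this gives $\mathbb P(E)\ge1-\alpha/4$ for large $c_B$.

*Step 2: localization.* Work on $E$. Let $\hat u$ be any minimizer in (1), and put $v=\hat u-\beta$. Comparison with $u=\beta$ gives $\lambda\|\hat u\|_0\le2R^2+4+\lambda s$, so $v\in\mathcal K$.

Suppose $\tau=\|v\|_\Sigma>1$, and compare with the feasible point $\beta+v/\tau$. The tilt changes by at most $\|v-v/\tau\|_2\le\tau-1$, and the penalty by at most $\lambda s$. By (5),
$$(\tau^2-1)/2\le(\tau-1)+2\zeta+\lambda s.$$
Thus $(\tau-1)^2\le6\zeta\le\eta^2$. Every minimizer therefore lies in $\beta+\mathcal V$, where
$$\mathcal V=\{v:\|v\|_2\le2,\ \|Xv\|_2\le(1+\eta)^2\sqrt n\}.$$
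The set $\mathcal V$ is symmetric and depends only on $X$. Every point of $\beta+\mathcal V$ is feasible.

*Step 3: symmetry.* Define
$$G_j(e)=\min_{v\in\mathcal V}\Big\{\frac1n\sum_i\phi(e_i-x_i^\top v)+v_j+\lambda\|v\|_0\Big\},\qquad\xi_j=\frac{G_j(e)-G_j(-e)}2.$$
The quantities $\|\beta+v\|_0$ and $\|v\|_0$ differ by at most $s$. Substituting $-v$ for $v$ in $V_j^-$ shows that, on $E$, each $V_j^\pm$ is within $\lambda s$ of $\pm\beta_j+G_j(\pm e)$. Hence $|T_j-\beta_j-\xi_j|\le\lambda s$ for all $j$.

Fix $X$. The function $G_j$ is Lipschitz, so it is differentiable at both $e$ and $-e$ for almost every $e$. With $v^\pm$ the corresponding minimizers,
$$\|\nabla_e\xi_j\|_2=\frac{\|\phi'(e-Xv^+)-\phi'(e+Xv^-)\|_2}{2n}\le\frac{(1+\eta)^2}{\sqrt n}.$$
Moreover, $\xi_j$ is odd in $e$ and so has conditional mean zero. Gaussian concentration gives the tail bound in (2). ∎

**Proof of Theorem 1.** By (2), $\mathbb E[\xi_j^21_E]\le4\nu/n$. Minkowski's inequality allows $V=4\nu k$ in Lemma 5. Every term there except the first is $O(\sqrt k)$. The bounds following (3), and $\sqrt\nu<1+5\eta$, give both claims. ∎

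### A.3 Proofs for Algorithm 2

**Proof of Lemma 4.** Use the score $z(u)=x(y-x^\top u)$ for $\theta=\beta$, and $z(u)=\mathbf 1_j-xx^\top u$ for $\theta=w_j$. In both cases $\mathbb Ez(u)=\Sigma(\theta-u)$. The coordinates have bounded sub-exponential norm when $\|u\|_2\le1$.

Divide the records into $J=\lceil2L\log n\rceil$ batches. Set $m=\min\{p,\lceil(16L^2+1)s\rceil\}$ and $\kappa=C'\Lambda/\sqrt{n'}$, with $C'$ large. Define
$$\varrho_0=1,\qquad \varrho_{t+1}=\Big(1-\frac1{2L}\Big)\varrho_t+6\sqrt s\,\kappa,\qquad\lambda_t=3\kappa+\frac{\varrho_t}{4L\sqrt s}.$$
Starting from $u_0=0$, iterate
$$v_t=u_t+\bar z_t/L,\qquad u_{t+1}=\Pi\big[\operatorname{soft}(S_m(v_t)+Z_t,\lambda_t)\big],$$
and return $u_J$. Here $\Pi$ projects onto the unit ball, and $\bar z_t$ averages $z(u_t)$ over batch $t$ after clipping each coordinate at $C\Lambda$.

In the non-private version, $Z_t=0$. In the private version, $Z_t$ has independent Gaussian coordinates with standard deviation $C\sqrt m\,\Lambda J/(n'\sqrt\rho)$. Each record enters one batch, so Lemma 1 gives $\rho$-zCDP.

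Each batch is independent of the current iterate. By Bernstein's inequality and Gaussian tails, with probability at least $1-(np)^{-2}$ no clipping occurs and, for all $t$,
$$\|\bar z_t-\Sigma(\theta-u_t)\|_\infty\le\kappa,\qquad\|Z_t\|_\infty\le\kappa.$$
The last bound uses $s\Lambda^3\le n\rho$.

Suppose $\|u_t-\theta\|_2\le \varrho_t$. Put $d=(I-\Sigma/L)(u_t-\theta)$, so that $\|d\|_2\le(1-1/L)\varrho_t$ and $\|v_t-\theta-d\|_\infty\le\kappa$. Since $\theta$ is $s$-sparse, $(v_t)^*_{m+1}\le\kappa+\varrho_t/(4L\sqrt s)$. Lemma 1 gives
$$\|S_m(v_t)+Z_t-\theta-d\|_\infty\le\lambda_t.$$
After thresholding, the error in coordinate $i$ is at most $|d_i|$ off the support of $\theta$ and at most $|d_i|+2\lambda_t$ on it. Hence $\|u_{t+1}-\theta\|_2\le\|d\|_2+2\sqrt s\lambda_t\le \varrho_{t+1}$. Finally, $\varrho_J\le1/n+12L\sqrt s\,\kappa$. ∎

**Proof of Theorem 2.** The running time is immediate from Lemma 4.

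*Privacy.* A record in $D_0$ affects the output only through $\hat\beta$, which is private. For the other records, fix $\hat\beta$. Replacing a record in $D_1$ changes one block, and so changes $T$ by at most $2A/(B\sqrt n)\le2A/n$ in $\|\cdot\|_\star$. Replacing a record in $D_2$ changes each $U_{bj}$ by at most $12R^2/n_2$. Radial clipping is 2-Lipschitz in any norm, and $n_2\ge n/2$. Thus $T$ is $\Gamma$-stable and Lemma 2 applies.

*Expansion.* Put $\Delta=\beta-\hat\beta$, $d_0=\Lambda\sqrt{s/n}$ and $d_1=\Lambda\sqrt s\,n^{-1/4}$. Then $d_0\le d_1\to0$ and $d_0d_1\le n^{-1/2}$. By Lemma 4, with probability tending to one, $\|\Delta\|_2\le Cd_0$ and $\max_{b,j}\|\hat w_{bj}-w_j\|_2\le Cd_1$. Condition on $D_0,D_1$ satisfying these bounds. Define
$$\kappa_j=\exp\Big(-\frac{\Omega_{jj}+\sigma^2}{2R^2}\Big)\ge \mathrm e^{-\eta},\qquad\xi_j=\frac{R^2}{\kappa_j}\mathbb E_2\Big[\sin\frac{x^\top w_j}{R}\sin\frac eR\Big].$$

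For a centered Gaussian pair $(G,G')$ with variances $v_1,v_2$ and covariance $\gamma$,
$$\mathbb E\sin G\sin G'=\mathrm e^{-(v_1+v_2)/2}\sinh\gamma,\qquad\mathbb E\cos G\cos G'=\mathrm e^{-(v_1+v_2)/2}\cosh\gamma.$$
For the pair $(g_{bj},g)$, we have $R^2\gamma=\hat w_{bj}^\top\Sigma\Delta=\Delta_j+O(d_0d_1)$. The exponential factor is $\kappa_j+O(d_1)$. The numerator of $U_{bj}$ therefore has mean $\kappa_j\Delta_j+O(d_0d_1)$.

The difference between this numerator and $\kappa_j\xi_j$ is an average of bounded variables with second moment $O(d_1^2)$. By Bernstein's inequality and a union bound, with probability tending to one, the following hold for all $b,j$:

- the numerator equals $\kappa_j(\Delta_j+\xi_j)+O(d_0d_1)$;
- the denominator equals $\kappa_j+O(d_1)$;
- $|\xi_j|\le Cd_0$.

Consequently,
$$\max_b\|U_b-\Delta-\xi\|_\infty\le Cd_0d_1.\tag{6}$$

*Tails.* The variable $R\sin(e_i/R)$ is symmetric and bounded in absolute value by $|e_i|$, so it is sub-Gaussian with variance proxy one. With probability tending to one, $\max_j\mathbb E_2(x^\top w_j)^2\le1+\eta$. On this event $E'$, conditioning on the covariates gives the tail bound in (2) with
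$$\nu=(1+\eta)\mathrm e^{2\eta}/(1-2\eta)<(1+5\eta)^2.$$

*Clipping is inactive.* The tail bound implies $\mathbb E[\exp(n\xi_j^2/(4\nu))1_{E'}]\le3$. Hence $\sum_j\exp(n\xi_j^2/(4\nu))\le24p/\alpha$, except with probability $\alpha/8+o(1)$. Jensen's inequality on the $m$ largest entries then gives
$$n\|\xi\|_{(m)}^2\le4\nu m\log\{24p/(\alpha m)\},$$
so $\|\xi\|_\star\le C/\sqrt n$. By (3) and Condition 3, $m_{l(1)}\ge s\Lambda^2$, so $\|\Delta\|_\star\le C/\sqrt n$ as well. By (6), no $U_b$ is clipped when $A$ is large. Therefore $T$ is $(\nu,Cs\Lambda^2n^{-1/4})$-debiased.

*Contrasts.* The vector $\Omega x$ is Gaussian with covariance $\Omega\preceq I$. The map $z\mapsto\sum_ja_jR\sin(z_j/R)/\kappa_j$ is odd and $\mathrm e^\eta$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E(a^\top\xi)^2\le \mathrm e^{2\eta}/n_2$. Apply Lemma 5 with $V=4$, and use $\min(k,N)\le Ck\log(1+N/k)$ and the bounds following (3). ∎

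### A.4 Proof of Theorem 3

Throughout, $\Sigma=I$ and $\sigma=1$. We first prove the theorem assuming only the mutual information bound
$$I_\beta(D;W)\le C_1n\rho\tag{7}$$
at the parameters used below. Under $\rho$-zCDP, this holds with $C_1=1$. Indeed, independence of the records gives $I(D;W)\le\sum_iI((x_i,y_i);W\mid D_{-i})$. Each term is at most $\rho$ by convexity of KL divergence.

**One coordinate.** Fix $\beta$ and put $u=y-X\beta$. Under $\beta$, the vector $u$ and the columns $X_1,\dots,X_p$ are independent. Hence the quantities $\iota_j=I_\beta(X_j;W\mid u)$ satisfy $\sum_j\iota_j\le C_1n\rho$. In particular,
$$\mathbb E\,\iota_J\le2C_1/N\quad\text{if $J$ is uniform on at least $p/2$ coordinates.}\tag{8}$$

Let $Q$ be the law of $(X_j,u,W)$, and let $Q'$ be the product of the laws of $X_j$ and $(u,W)$. Then $H^2(Q,Q')\le\mathrm{KL}(Q\|Q')=\iota_j$. By Cauchy–Schwarz, every square-integrable $F$ satisfies
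$$|\mathbb E_QF-\mathbb E_{Q'}F|^2\le2\iota_j(\mathbb E_QF^2+\mathbb E_{Q'}F^2).\tag{9}$$

Write $\mathbb P^t$ and $\mathbb E^t$ for probability and expectation under $\beta+t\mathbf 1_j/\sqrt n$, and $P^t$ for the law of $W$. The likelihood ratio of the data with respect to $\beta$ is
$$\ell_t=\exp(tz-t^2q/2),\qquad z=X_j^\top u/\sqrt n,\quad q=\|X_j\|_2^2/n.$$
Thus $\mathbb E^tg(W)=\mathbb E_Q[\ell_tg(W)]$.

**Proof of (a).**

*Step 1: a Hellinger bound.* Let $0<h\le\sqrt{n/3}$, $d=2h+1$ and $\vartheta=10^{-3}$. Define the priors
$$\mu=\tfrac14\delta_d+\tfrac14\delta_{-d}+\tfrac12\delta_0,\qquad\pi_\pm=(1-\vartheta)\delta_{\pm h}+\vartheta\mu,$$
where $\delta_t$ is a point mass. Let $P^\pm=\int P^t\pi_\pm(dt)$ have densities $p_\pm$. Put
$$g=\frac{p_+-p_-}{p_++p_-}\in[-1,1],\qquad\chi=\int\frac{(p_+-p_-)^2}{p_++p_-}\ge H^2(P^+,P^-).$$
Writing $\mathbb E^\mu=\int\mathbb E^t\mu(dt)$, we have
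$$\chi=(1-\vartheta)\mathbb E_Q[(\ell_h-\ell_{-h})g],\qquad\chi=\int g^2(p_++p_-)\ge2\vartheta\,\mathbb E^\mu g^2.$$

Let $\mathcal E=\{q\le2,\ \|u\|_2^2\le2n\}$. Chi-square tails give $\mathbb P^{\pm h}(\mathcal E^c)\le2\mathrm e^{-n/32}$. Set $F=(\ell_h-\ell_{-h})g1_{\mathcal E}$. This function is odd in $X_j$, so $\mathbb E_{Q'}F=0$. Also, since $z^2\le\mathrm e^{|z|}$,
$$(\ell_h-\ell_{-h})^2\le4\sinh^2(hz)\le4h^2z^2\mathrm e^{2h|z|}\le4h^2(\mathrm e^{dz}+\mathrm e^{-dz}).$$

On $\mathcal E$ we have $\mathrm e^{\pm dz}\le \mathrm e^{d^2}\ell_{\pm d}$. When $\|u\|_2^2\le2n$, we also have $\mathbb E_{Q'}[\mathrm e^{\pm dz}\mid u,W]\le \mathrm e^{d^2}$. Therefore
$$\mathbb E_QF^2+\mathbb E_{Q'}F^2\le4h^2\mathrm e^{d^2}(\mathbb E^dg^2+\mathbb E^{-d}g^2+2\mathbb E^0g^2)\le8h^2\mathrm e^{d^2}\chi/\vartheta.$$
By (9), $\chi\le(16\iota_jh^2\mathrm e^{d^2}\chi/\vartheta)^{1/2}+4\mathrm e^{-n/32}$. Solving this inequality and using $h^2\mathrm e^{d^2}\le \mathrm e^2(\mathrm e^{9h^2}-1)$ gives
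$$H^2(P^+,P^-)\le C\iota_j(\mathrm e^{9h^2}-1)+8\mathrm e^{-n/32}.\tag{10}$$

*Step 2: combining $k$ coordinates.* Draw distinct indices $J_1,\dots,J_k$ uniformly, and independent uniform signs $\zeta\in\{\pm1\}^k$. Let $P_{J,\zeta}$ be the law of $W$ under the prior
$$\beta=n^{-1/2}\sum_{i=1}^kt_i\mathbf 1_{J_i},\qquad t_i\sim\pi_{\zeta_i}\ \text{independently}.$$

Let $\zeta^{(i)}$ denote $\zeta$ with its $i$th sign reversed. Enflo's inequality states that every Hilbert-valued $f$ on the cube satisfies
$$\mathbb E\|f(\zeta)-f(-\zeta)\|^2\le\sum_i\mathbb E\|f(\zeta)-f(\zeta^{(i)})\|^2.$$
Indeed, in the Walsh expansion the two sides are $4\sum_{|S|\text{ odd}}\|\hat f(S)\|^2$ and $4\sum_S|S|\,\|\hat f(S)\|^2$.

Apply this to $f(\zeta)=\sqrt{dP_{J,\zeta}}$. For the $i$th term, joint convexity of $H^2$ lets us condition on all other $t_{i'}$ and apply (10). Given the other indices and values, $J_i$ is uniform on $p-k+1$ coordinates, so (8) applies. We obtain
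$$\mathbb EH^2(P_{J,\zeta},P_{J,-\zeta})\le CC_1(k/N)(\mathrm e^{9h^2}-1)+8k\mathrm e^{-n/32}.$$

Choose $9h^2=\log(1+c_1N/k)$, with $c_1$ small enough that the right side is at most $1/100$. By Condition 2, $h^2\le n/3$ and $\|\beta\|_2^2\le kd^2/n\le1$. Hence there are $J,\zeta$ with $\mathrm{TV}(P_{J,\zeta},P_{J,-\zeta})\le0.1$.

*Step 3: testing.* Take $a=k^{-1/2}\sum_i\zeta_i\mathbf 1_{J_i}$. Under the two priors, $\sqrt n\,a^\top\beta$ has mean $\pm(1-\vartheta)h\sqrt k$ and variance at most $\vartheta(3h+1)^2$.

Suppose $kh^2\ge1$. The variance is then at most $16\vartheta kh^2$. By Chebyshev's inequality, $\pm a^\top\beta>h\sqrt{k/n}/2$ with probability at least $0.9$ under the respective prior. If $r\le h\sqrt{k/n}/2$, the sign of the interval's midpoint distinguishes the priors with each error at most $0.35$. This requires total variation at least $0.3$, a contradiction.

In every case $r\ge1/(4\sqrt n)$. Indeed, the data laws at $\beta=\pm\mathbf 1_1/(4\sqrt n)$ have total variation at most $1/4<1-2\alpha$. Thus $r\ge\max(1,h\sqrt k)/(4\sqrt n)\ge c\psi_k$.

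**Proof of (b).** Let $h$ be either root of $h^2=2(1-3\eta)\log N$, and let $0\le g(W)\le1$. Apply (9) to $F=\min(\ell_h,N^{1-\eta})g$. We have $F^2\le N^{1-\eta}\ell_h$, and $(X_j,u)$ has the same law under $Q$ and $Q'$. Therefore
$$|\mathbb E^hg-\mathbb E_{Q'}[\ell_hg]|\le2\sqrt{N^{1-\eta}\iota_j}+\mathbb P^h(\ell_h>N^{1-\eta}).$$
Under $\mathbb P^h$ and given $q$, $\log\ell_h$ is $\mathcal N(h^2q/2,h^2q)$. Separating the event $q>1+\eta$ bounds the last probability by $\mathrm e^{-n\eta^2/8}+N^{-\eta^2/4}$.

Under $Q'$, integrating $\ell_h$ over $X_j$ gives the likelihood ratio of $\mathcal N(0,(1+h^2/n)I_n)$ to $\mathcal N(0,I_n)$, evaluated at $u$. Pinsker's inequality yields $|\mathbb E_{Q'}[\ell_hg]-\mathbb E^0g|\le h^2/\sqrt n$.

Now move from $0$ to $h\mathbf 1_S/\sqrt n$ by adding the coordinates of $S$ in random order. By (8), the expected total variation between the initial and final laws of $W$ is at most
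$$k\Big(2\sqrt{2C_1}\,N^{-\eta/2}+N^{-\eta^2/4}+\mathrm e^{-n\eta^2/8}+\frac{2\log p}{\sqrt n}\Big)=o(1).$$
At the final parameter, the interval covers $h\sqrt{k/n}$ with probability at least $1-\alpha$. At $\beta=0$, it therefore covers that point with probability at least $1-\alpha-o(1)$. A union bound over the two signs of $h$ proves (b).

**Approximate privacy.** An $(\varepsilon,\delta)$-DP output need not satisfy (7). We repair this by suppressing a rare set of outputs. The argument is in the spirit of the max-information bound of Rogers et al. (2016).

**Lemma 6.** Let $M$ be $(\varepsilon,\delta)$-DP with finite range and $\varepsilon\le1$. Let $\mathcal B$ be a finite family of product laws, and put $\kappa=n(\varepsilon^2+2\delta)$. For every $\gamma>0$, there is an algorithm $M'$ that returns either $M(D)$ or a symbol $\perp$ and satisfies, under every law in $\mathcal B$,
$$\mathbb P(M'(D)=\perp)\le\gamma+2n\delta,\qquad I(D;M'(D))\le6(\kappa+1)/\gamma+\log(2|\mathcal B|).$$

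*Proof.* Fix a law in $\mathcal B$. Let $f_i$ be the conditional probability mass function of $W$ given the first $i$ records. By independence, $f_i$ and $f_{i-1}$ satisfy the privacy inequality in both directions. Put
$$Z_i=\log\{f_i(W)/f_{i-1}(W)\},\qquad Y_i=1-\mathrm e^{-Z_i/2}.$$
Privacy applied to the set $\{f_i>\mathrm e^2f_{i-1}\}$ gives $\mathbb P(Z_i>2)\le2\delta$.

For $x\ge y\ge0$, we have $(\sqrt x-\sqrt y)^2\le\varepsilon^2x/4+(x-\mathrm e^\varepsilon y)_+$. Hence $H^2(f_i,f_{i-1})\le\kappa/n$. It follows that $\mathbb EY_i^2\le\kappa/n$ and $\mathbb EY_i=\mathbb EH^2(f_i,f_{i-1})/2\le\kappa/n$.

Given $W$ and the first $i-1$ records, record $i$ has density $f_i(W)/f_{i-1}(W)$ relative to its marginal law. Jensen's inequality shows that the conditional mean of $Y_i$ is nonnegative. Decomposing $\sum_iY_i$ into these conditional means and a martingale gives $\mathbb E|\sum_iY_i|\le\kappa+\sqrt\kappa$.

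When $Z_i\le2$, we have $Z_i\le2Y_i+2Y_i^2$. With $K=6(\kappa+1)/\gamma$, Markov's inequality therefore gives
$$\mathbb P\{f_n(W)>\mathrm e^Kf_0(W)\}\le2n\delta+\gamma.$$

Let $\bar f$ be the average of $f_0$ over $\mathcal B$, and note that $f_n$ does not depend on the law. Let $M'$ return $\perp$ when $f_n(W)>\mathrm e^K|\mathcal B|\bar f(W)$. Since $|\mathcal B|\bar f\ge f_0$, the first claim follows. The likelihood ratio of $M'(D)$ to the fixed law $(\bar f+\delta_\perp)/2$ is at most $2\mathrm e^K|\mathcal B|$, which proves the second. ∎

The proofs of (a) and (b) each use at most $(5p)^k$ parameters. They use only finitely many bits of the output, namely midpoint signs and coverage indicators. Reduce $W$ to these bits and apply Lemma 6.

With $\rho=\varepsilon^2$, Condition 2 gives (7) for $M'$, with $C_1$ depending only on $\gamma$. Counting $\perp$ as a failure raises each error probability by at most $\gamma+o(1)$. The contradiction in (a) persists with $\gamma=0.01$. In (b), let $\gamma\downarrow0$ after $n\to\infty$. This completes the proof of Theorem 3. ∎

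### A.5 Proofs of the corollaries

**Proof of Corollary 1.** If $k\le1+N$, then $k\log(\mathrm e+N/k)\asymp n\psi_k^2$. Theorems 1 and 3 give (i), and also (ii) on letting $\eta\downarrow0$. Theorems 2 and 3 give (iii).

In (iv), $\log(N/s)\asymp\log p$, so the lower bound follows from $\mathcal A_s\subseteq\mathcal A_k$. For the upper bound, apply union bounds to $\xi$ and $Z_{l(1)}$ in the proof of Lemma 5. This gives $\|W_{l(1)}-\beta\|_\infty\le C\sqrt{\log p/n}$ with probability at least $1-\alpha$. Soft thresholding at that level yields $\tilde\beta$ with $\|\tilde\beta-\beta\|_2\le2C\sqrt{s\log p/n}$. Center every interval at $a^\top\tilde\beta$. ∎

**Proof of Corollary 2.** On $n'$ fresh records, the average of $(a^\top x_i)y_i$ has mean $a^\top\beta$ and variance at most $3/n'$. On the synthetic records, it therefore gives a valid release with $\alpha=1/4$ and half-length $\sqrt{24/n'}$. Theorem 3(a) with $k=s$ bounds $n'$.

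For attainability, sample from the model fitted with the estimator $\tilde\beta$ above, taking $\alpha=1/16$. By Pinsker's inequality, the total variation error is at most $1/16+C\sqrt{n's\log p/n}$. This is at most $1/8$ when $n'\le cn/(s\log p)$. ∎
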